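\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\setlist{leftmargin=5.5mm}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eu}[1]{\lVert#1\rVert_2}

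\title{Flattening with carries:\\
explicit summable gradient compression with bounded variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradient compressor is \emph{summable} if it is unbiased and its decoder is one fixed matrix. The messages of many workers can then be added before decoding, and no randomness has to be shared. Known summable compressors with $O(d)$ bits and bounded variance in dimension $d$ rely on Kashin frames, whose explicit construction is a long-standing open problem. We construct such a compressor explicitly. It sends $(2+\eps)d$ bits, its variance does not depend on $d$, and it encodes in $O(d(\log d)^\gamma)$ expected operations, for any fixed $\eps,\gamma>0$. It combines \emph{(i)} dithered one-bit quantization after a deterministic transform that flattens vectors without large entries, and \emph{(ii)} an exact representation of the large entries as a subset sum of fixed integer vectors. The resulting distributed stochastic gradient method is compressed in both directions, and its convergence bounds contain neither a bias term nor a dimensional factor. We also show that two bits per coordinate is the threshold at which Kashin's problem can be avoided: from any summable compressor with $(2-\eps)d$ bits and bounded variance, a singular value decomposition extracts a Euclidean section of $\ell_1$ of proportional dimension and bounded distortion.
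\end{abstract}

\section{Introduction}

In data-parallel stochastic gradient descent (SGD), $N$ workers each produce a gradient in $\R^d$, and only the average of these gradients is needed. Transmitting them is often more expensive than computing them, so one would like to spend only a few bits per coordinate \cite{SF14,AG17,BW18}. Three properties of the compressor matter. It should be unbiased, so that its errors average out. Its variance should not grow with $d$. Finally, it should commute with addition, so that messages can be aggregated on their way to the server without being decoded \cite{LB24}. The first two properties can be obtained by variable-length coding \cite{AG17,SY17}, but such messages cannot be added. Work on compressors with a linear decoder has followed two directions.

The first is to rotate the gradient at random, usually by a randomized Hadamard transform, and to quantize the coordinates separately \cite{SY17,VB21,BK26,FI26}. The FO-SGD algorithm of Stollenwerk and Jacques \cite{SJ24}, which is the starting point of this paper, does so with a dithered one-bit quantizer. A worker sends $2d$ bits, half of which describe its rotation. The estimate is biased, its variance carries a factor $\log d$, and each message has its own decoder. In all schemes of this kind, the sender and the receiver must share randomness that is independent of the gradient.

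The second direction uses one redundant frame in which \emph{every} vector has a flat representation. Lyubarskii and Vershynin \cite{LV10} introduced these Kashin representations into quantization, and they were applied to gradients in \cite{CK18,SS22}. The resulting compressor has all three properties and needs no shared randomness. However, such a frame is the same thing as a subspace of $\ell_1^m$ of proportional dimension and bounded distortion. These subspaces exist by Kashin's theorem \cite{K77}, but no deterministic polynomial-time construction is known, and neither is an efficient test that a random one is good \cite{GM22,B26}. The explicit subspaces of Guruswami, Lee and Razborov \cite{GLR10} lead to variance $(\log d)^{O(\log\log\log d)}$. Bounded distortion is known with $d^{\gamma}$ random bits \cite{GLW08,IS10}. One can also obtain bounded variance explicitly by reserving bits for each coordinate and each binary order of magnitude, at a cost of order $d\log d$ bits.

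We show that the quantization problem can be solved without solving the geometric one. Our compressor \emph{(i)} is constructed deterministically in polynomial time, \emph{(ii)} is exactly unbiased with a fixed linear decoder, and \emph{(iii)} has bounded variance with $(2+\eps)d$ bits (Thm.~\ref{thm:main}). To our knowledge, no construction with these properties and $O(d)$ bits was known. The main new ingredient is arithmetic: there are $(1+\eps)d$ explicit integer vectors whose subset sums contain all integer points of Euclidean norm at most $\sqrt d/(\log d)^{O(1)}$. Conversely, we prove that replacing $2+\eps$ by $2-\eps$ would give an explicit version of Kashin's theorem (Thm.~\ref{thm:converse}).

\section{Motivating example}\label{sec:example}

Let us first see why the rotation in FO-SGD cannot simply be frozen. Fix matrices $\bs A\in\R^{m\times d}$ and $\bs D\in\R^{d\times m}$ with $\bs D\bs A=\bs I$, and estimate $\bs x$ by $\bs D\sgn(\bs A\bs x+\bs\tau)$, with $\bs\tau$ uniform in $[-1,1]^m$. If the quantizer saturates for no $\bs x$ in the unit ball, then the rows of $\bs A$ have norm at most one. The variance at $\bs x=\bs 0$ is therefore
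\[
\|\bs D\|_F^2\ \geq\ \frac{(\operatorname{tr}\bs D\bs A)^2}{\|\bs A\|_F^2}\ \geq\ \frac{d^2}{m},
\]
which is of order $d$ when $m=O(d)$. We will keep the decoder linear and make the encoder nonlinear.

Write $\bs x=\Delta\bs z+\bs y$, where $\bs z\in\Z^d$, $\|\bs y\|_\infty\leq\Delta$, and $\Delta$ exceeds $1/\sqrt d$ by a power of $\log d$. We call $\bs z$ the \emph{carry}. The remainder $\bs y$ is already flat up to logarithms, and small blocks suffice to finish flattening it. The carry is sparse, but its entries can be almost as large as $\sqrt d$. With a fixed decoder we cannot send their positions, and we cannot afford $\log d$ binary digits per coordinate.

Instead, a large entry can borrow the unused digits of other coordinates. Identify $p^2$ coordinates with the affine plane $\F_p^2$. If $\ell_1,\dots,\ell_t$ are distinct lines through a point $i$, then
\begin{equation}\label{eq:star}
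t\,\bs e_i\ =\ \sum_{k=1}^t\bs 1_{\ell_k}\ -\ \sum_{k=1}^t\bs 1_{\ell_k\setminus\{i\}}.
\end{equation}
The sets $\ell_k\setminus\{i\}$ are disjoint. Thus $t\bs e_i$ is a combination of lines and basis vectors with coefficients in $\{-1,0,1\}$. Only $t$ directions are needed, so the number $tp$ of lines is much smaller than $p^2$ when $t\ll p$. Each of the two sums in \eqref{eq:star} has a much larger norm than $t\bs e_i$. This does not affect the variance, because the cancellation between them is exact. Sec.~\ref{sec:carry} extends \eqref{eq:star} to arbitrary sparse configurations of entries of arbitrary sizes.

\section{Preliminaries}\label{sec:prelim}

Vectors and matrices are written in bold, $[d]=\{1,\dots,d\}$, and $\bs 1_S$ is the indicator vector of a set $S$. We count operations on real numbers (arithmetic, comparison, integer part, square root, drawing a uniform variable) and on indices at unit cost. An object is \emph{explicit} if a deterministic algorithm constructs it in time polynomial in $d$. Running times of encoders and decoders exclude this construction. The parameters $\eps,\gamma\in(0,1)$ are fixed, and implied constants may depend on them.

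\paragraph{Summable compression}

\begin{definition}\label{def:summable}
A \emph{summable compressor} with $m$ bits and second moment $\omega$ consists of a deterministic matrix $\bs D\in\R^{d\times m}$ and, for each $\bs x\in\R^d$ with $\eu{\bs x}\leq1$, a random message $\bs q(\bs x)\in\{-1,1\}^m$ such that
\[
\E[\bs D\bs q(\bs x)]=\bs x\qquad\text{and}\qquad\E\eu{\bs D\bs q(\bs x)}^2\leq\omega .
\]
\end{definition}

All randomness is private to the encoder. If $\bs x_1,\dots,\bs x_N$ are encoded independently, then $\frac1N\bs D\sum_n\bs q(\bs x_n)$ estimates their mean with variance at most $\omega/N$, and it depends only on the sum of the messages.

\paragraph{Dithering}
Let $\clip_\lambda$ project each coordinate onto $[-\lambda,\lambda]$. For $\bs\tau$ uniform in $[-\lambda,\lambda]^m$, a direct computation (see \cite{SJ24}) gives
\begin{equation}\label{eq:dither}
\E[\lambda\sgn(\bs u+\bs\tau)]=\clip_\lambda(\bs u)\qquad\text{for all }\bs u\in\R^m .
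\end{equation}

\paragraph{Euclidean sections}
A subspace $E\subset\R^m$ has \emph{distortion} at most $K$ if $\sqrt m\,\eu{\bs u}\leq K\|\bs u\|_1$ for all $\bs u\in E$. We use the following theorem only in dimensions small enough for exhaustive search.

\begin{theorem}[Kashin \cite{K77}]\label{thm:kashin}
For every $\eta>0$ there is $K(\eta)$ such that, whenever $m\geq(1+\eta)p$, the space $\R^m$ has a $p$-dimensional subspace of distortion at most $K(\eta)$.
\end{theorem}

\paragraph{Expanders, dispersers and the local lemma}
For every square $n$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $n$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2<0.9\cdot8$ (see \cite{GG81} and \cite[Sec.~8]{HLW06}). Let $Q$ be a power of two. Take the $\lfloor\log_8Q\rfloor$-th power of this graph, repeat its edges to reach degree $Q$, and pass to the bipartite double cover. We obtain a $Q$-regular bipartite multigraph $\cl X(n,Q)$ with $n$ vertices on each side. Its biadjacency matrix divided by $Q$, denoted $\bs P$, satisfies
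\begin{equation}\label{eq:expander}
\|\bs P-\tfrac1n\bs 1\bs 1^\top\|_{\rm op}\ \leq\ \zeta(Q):=2Q^{-1/20}.
\end{equation}

The next statement is a weak form of the disperser theorem of Ta-Shma, Umans and Zuckerman (logarithmic seed length and logarithmic entropy loss).

\begin{theorem}[\cite{TUZ07}]\label{thm:disperser}
There is an integer $\Lambda_0=(\log d)^{O(1)}$ such that, for every $k\in[d]$, there is an explicit bipartite graph with left side $[d]$, left degrees at most $\Lambda_0$, and $M_k\geq k/\Lambda_0$ right vertices, in which any $k$ left vertices have together at least $M_k/2$ neighbours.
\end{theorem}

\begin{theorem}[Moser and Tardos \cite{MT10}]\label{thm:LLL}
Consider finitely many events determined by independent random variables. Suppose that each event has probability at most $\pi$ and shares variables with at most $D$ events, itself included. If $D\geq2$ and $e\pi D\leq1$, then repeatedly resampling the variables of an event that occurs leads to an outcome in which no event occurs. The expected number of resamplings is at most the number of events.
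\end{theorem}

\section{Carry-SGD Algorithm}\label{sec:algo}

The compressor uses two matrices. The first represents the carry, and is constructed in Sec.~\ref{sec:carry}.

\begin{proposition}[Carry matrix]\label{prop:carry}
There is an absolute constant $A\geq1$ such that the following holds with $R=(\log d)^A$ for all $d\geq d_0(\eps)$. There is an explicit matrix $\bs G\in\{-1,0,1\}^{d\times m_1}$, with $m_1\leq(1+\eps/3)d$, such that every $\bs z\in\Z^d$ with $\eu{\bs z}\leq\sqrt d/R$ can be written as
\[
\bs z=\bs G\bs v,\qquad\bs v\in\{0,1\}^{m_1}.
\]
Such a $\bs v$ is found in $O(d)$ expected operations, and the columns it selects have $O(d)$ nonzero entries in total. The product of $\bs G$ with an arbitrary vector takes $d(\log d)^{O(1)}$ operations.
\end{proposition}

The second matrix handles the remainder. It is obtained in the appendix by adapting the tensor and expander constructions of \cite{IS10,GLW08}.

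\begin{proposition}[Flattening of bounded vectors]\label{prop:flat}
There is $\kappa=\kappa(\eps,\gamma)\in(0,1]$ such that the following holds for all $d\geq d_0(\eps,\gamma)$. There is an explicit matrix $\bs U\in\R^{m_0\times d}$, with $\bs U^\top\bs U=\bs I$ and $m_0\leq(1+\eps/3)d$, such that
\[
\|\bs U\bs y\|_1\geq\kappa\sqrt{m_0}\qquad\text{whenever }\tfrac12\leq\eu{\bs y}\leq1\text{ and }\|\bs y\|_\infty\leq R/\sqrt d .
\]
Products with $\bs U$ and $\bs U^\top$ take $O(d(\log d)^\gamma)$ operations.
\end{proposition}

We set
\[
\Delta=\frac{R}{\sqrt d},\qquad\lambda=\frac{2}{\kappa\sqrt{m_0}},\qquad\theta=\sqrt{1-\kappa^2/4}.
\]
For $\eu{\bs x}\leq1$, let $z(\bs x)\in\Z^d$ be obtained by rounding the entries of $\bs x/\Delta$ toward zero, and let $y(\bs x)=\bs x-\Delta z(\bs x)$. Then
\begin{equation}\label{eq:split}
\eu{z(\bs x)}\leq\sqrt d/R,\qquad\eu{y(\bs x)}\leq1,\qquad\|y(\bs x)\|_\infty\leq R/\sqrt d .
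\end{equation}
Define an approximation of $\bs x$ and the rescaled error of this approximation by
\begin{equation}\label{eq:mu}
\mu(\bs x)=\Delta z(\bs x)+\bs U^\top\clip_\lambda\big(\bs Uy(\bs x)\big),\qquad\Phi(\bs x)=\theta^{-1}\big(\bs x-\mu(\bs x)\big).
\end{equation}
Lemma~\ref{lem:contraction} below shows that $\Phi$ maps the unit ball into itself.

\begin{definition}[Encoder]\label{def:encoder}
Given $\eu{\bs x}\leq1$, draw an integer $J\geq0$ with $\Pb(J=j)=(1-\theta)\theta^j$, and compute the iterate $\bs x'=\Phi^J(\bs x)$. Find $\bs v\in\{0,1\}^{m_1}$ with $\bs G\bs v=z(\bs x')$. Draw an independent dither $\bs\tau$, uniform in $[-\lambda,\lambda]^{m_0}$. The message is
\[
\bs q(\bs x)=\big(\sgn(\bs Uy(\bs x')+\bs\tau),\ \ 2\bs v-\bs 1,\ \ 1\big)\in\{-1,1\}^{m_0+m_1+1}.
\]
\end{definition}

\begin{definition}[Decoder]\label{def:decoder}
The decoder is the linear map on $\R^{m_0}\times\R^{m_1}\times\R$ given by
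\[
\bs D(\bs s,\bs w,w_0)=\frac1{1-\theta}\Big(\lambda\,\bs U^\top\bs s+\frac\Delta2\,\bs G(\bs w+w_0\bs 1)\Big).
\]
\end{definition}

We now describe the optimization method. Let $f:\R^d\to\R$ be differentiable. At iteration $t$, worker $n\in[N]$ obtains a stochastic gradient $\bs g_{t,n}$. Given the past, these gradients are independent and satisfy
\begin{equation}\label{eq:oracle}
\frac1N\sum_{n=1}^N\E\,\bs g_{t,n}=\nabla f(\bs x_t),\qquad\eu{\bs g_{t,n}}\leq B .
\end{equation}
This is the setting of \cite{SJ24}, except that the workers may have different distributions.

\medskip
\noindent\underline{\emph{Initialization:}} All parties know $\bs x_0$ and construct $\bs G$ and $\bs U$.

\medskip
\noindent\underline{\emph{At iteration $t$:}}
\begin{itemize}
\item \emph{Encoding:} Worker $n$ sends $\bs q_{t,n}=\bs q(\bs g_{t,n}/B)$.
\item \emph{Aggregation:} The messages are added as integer vectors, in any order. The server decodes once, obtaining $\bar{\bs g}_t=\frac BN\bs D\sum_n\bs q_{t,n}$.
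\item \emph{Broadcast:} The server finds the least integer $j_t\geq0$ for which $B_t:=2^{j_t}B/\sqrt N\geq\eu{\bar{\bs g}_t}$. It sends $j_t$ and $\bar{\bs q}_t=\bs q(\bar{\bs g}_t/B_t)$.
\item \emph{Update:} Every worker sets $\bs x_{t+1}=\bs x_t-\delta B_t\bs D\bar{\bs q}_t$, where $\delta>0$ is the step size.
\end{itemize}

\section{Variance and Convergence Guarantees}

\begin{lemma}\label{lem:contraction}
If $\eu{\bs x}\leq1$, then $\eu{\Phi(\bs x)}\leq1$.
\end{lemma}

\begin{proof}
Put $\bs u=\bs Uy(\bs x)$, so that $\eu{\bs u}\leq1$ and $\bs x-\mu(\bs x)=\bs U^\top(\bs u-\clip_\lambda\bs u)$. It suffices to show that $\eu{\bs u-\clip_\lambda\bs u}\leq\theta$. This is clear if $\eu{\bs u}\leq\frac12$, since $\theta\geq\frac12$. Otherwise $\|\bs u\|_1\geq\kappa\sqrt{m_0}$, by \eqref{eq:split} and Prop.~\ref{prop:flat}. The entries of modulus larger than $\lambda$ contribute at most $1/\lambda=\kappa\sqrt{m_0}/2$ to this norm. The other entries therefore have $\ell_1$-norm at least $\kappa\sqrt{m_0}/2$, and $\ell_2$-norm at least $\kappa/2$. They vanish in $\bs u-\clip_\lambda\bs u$, whose squared norm is thus at most $1-\kappa^2/4$.
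\end{proof}

This is one step of the truncation algorithm of \cite{LV10}. That algorithm adds up the coefficients of all steps, which would destroy the integrality of the carries. Our encoder samples one step instead.

\begin{theorem}\label{thm:main}
For all $\eps,\gamma\in(0,1)$ there is $C\geq1$ such that, in every dimension $d$, there is an explicit summable compressor with at most $(2+\eps)d$ bits that satisfies
\[
\E[\bs D\bs q(\bs x)]=\bs x\qquad\text{and}\qquad\eu{\bs D\bs q(\bs x)}\leq C\quad\text{almost surely}
\]
for all $\eu{\bs x}\leq1$. Encoding takes $O(d(\log d)^\gamma)$ operations in expectation. Decoding takes $O(d(\log d)^\gamma)$ operations for one message, and $d(\log d)^{O(1)}$ operations for a sum of any number of messages.
\end{theorem}

\begin{proof}
For $d<d_0(\eps,\gamma)$, take $\bs D=\bs I$ and $\bs q(\bs x)=\sgn(\bs x+\bs\tau)$ with $\bs\tau$ uniform in $[-1,1]^d$. This works with $C=\sqrt{d_0}$. For large $d$, use Defs.~\ref{def:encoder} and~\ref{def:decoder}. The number of bits is $m_0+m_1+1\leq(2+\eps)d$, and
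\begin{equation}\label{eq:decoded}
(1-\theta)\,\bs D\bs q(\bs x)=\Delta z(\bs x')+\lambda\,\bs U^\top\sgn\big(\bs Uy(\bs x')+\bs\tau\big).
\end{equation}
The right-hand side has norm at most $1+\lambda\sqrt{m_0}=1+2/\kappa$, which gives the almost sure bound. By \eqref{eq:dither}, its expectation given $J$ is $\mu(\Phi^J(\bs x))$. Hence, by \eqref{eq:mu},
\[
\E[\bs D\bs q(\bs x)]=\sum_{j\geq0}\theta^j\mu(\Phi^j(\bs x))=\sum_{j\geq0}\big(\theta^j\Phi^j(\bs x)-\theta^{j+1}\Phi^{j+1}(\bs x)\big)=\bs x .
\]
The series converges because the iterates stay in the unit ball. The running times follow from the two propositions and from $\E J=\theta/(1-\theta)=O(1)$.
\end{proof}

The consequences for optimization follow by the usual SGD arguments.

\begin{corollary}\label{cor:sgd}
Assume \eqref{eq:oracle} and put $C_1=5C^4$. In each iteration of Carry-SGD, a worker sends at most $(2+\eps)d$ bits and receives at most $(2+\eps)d+O(\log\log(N+2))$ bits.
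\begin{enumerate}
\item[1)] If $f$ is convex, then $\bar{\bs x}_T=\frac1T\sum_{t<T}\bs x_t$ satisfies, for every $\bs x_*\in\R^d$,
\[
\E f(\bar{\bs x}_T)-f(\bs x_*)\leq\frac{\eu{\bs x_0-\bs x_*}^2}{2\delta T}+\frac{C_1\delta}2\Big(\frac1T\sum_{t<T}\E\eu{\nabla f(\bs x_t)}^2+\frac{B^2}N\Big).
\]
\item[2)] If $\nabla f$ is $L_f$-Lipschitz and $\delta\leq1/(C_1L_f)$, then
\[
\frac1T\sum_{t<T}\E\eu{\nabla f(\bs x_t)}^2\leq\frac{2(f(\bs x_0)-\inf f)}{\delta T}+\frac{C_1L_f\,\delta B^2}N .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\eu{\bar{\bs g}_t}\leq CB$, we have $j_t\leq\lceil\log_2(C\sqrt N)\rceil$, which gives the bit count. Let $\E_t$ denote expectation given the past, and put $\bs h_t=B_t\bs D\bar{\bs q}_t$. Applying Thm.~\ref{thm:main} at the server and at the workers gives $\E_t\bs h_t=\nabla f(\bs x_t)$. By independence, $\E_t\eu{\bar{\bs g}_t}^2\leq\eu{\nabla f(\bs x_t)}^2+C^2B^2/N$. Moreover $\eu{\bs h_t}^2\leq C^2B_t^2\leq C^2(4\eu{\bar{\bs g}_t}^2+B^2/N)$. Thus
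\begin{equation}\label{eq:moment}
\E_t\eu{\bs h_t}^2\leq C_1\big(\eu{\nabla f(\bs x_t)}^2+B^2/N\big).
\end{equation}
Convexity and smoothness give, respectively,
\begin{align*}
\E_t\eu{\bs x_{t+1}-\bs x_*}^2&\leq\eu{\bs x_t-\bs x_*}^2-2\delta\big(f(\bs x_t)-f(\bs x_*)\big)+\delta^2\,\E_t\eu{\bs h_t}^2,\\
\E_tf(\bs x_{t+1})&\leq f(\bs x_t)-\delta\eu{\nabla f(\bs x_t)}^2+\tfrac12L_f\delta^2\,\E_t\eu{\bs h_t}^2 .
\end{align*}
Insert \eqref{eq:moment}, sum over $t$, and use Jensen's inequality in the convex case.
\end{proof}

For comparison, the convex bound for FO-SGD in \cite{SJ24} has bias terms and a variance term of order $B^2(\log d/N+\log^2d/K)$, where the broadcast uses $(1+\log_2(K+1))d$ bits. Retaining the gain $1/N$ there takes about $\log_2N$ bits per coordinate.

\begin{remark}
Thm.~\ref{thm:main} is an asymptotic result, and the constants in our proof are far too large for practical use. The compressor also lacks one property of Kashin representations: it does not tolerate errors in a constant fraction of the bits, since the carries rely on exact cancellation. We do not construct an explicit Euclidean section.
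\end{remark}

\section{Construction of the Carry Matrix}\label{sec:carry}

We prove Prop.~\ref{prop:carry} by subtracting columns from $\bs z$ in three stages, each of which needs few columns. The first stage leaves entries of polylogarithmic size. The second leaves entries in $\{-2,\dots,2\}$. The third leaves entries in $\{0,1\}$, and these are represented by the identity matrix.

\paragraph{Reducing large entries}
To use \eqref{eq:star}, we give each nonzero entry of $\bs z$ a plane of its own. The next lemma, derived from Thm.~\ref{thm:disperser} in the appendix, provides the planes. Families of blocks are indexed, so two distinct blocks may coincide as sets.

\begin{lemma}\label{lem:blocks}
There is $\Lambda=(\log d)^{O(1)}$ such that, for every $b\in[d]$, there is an explicit family of at most $\Lambda d/b$ subsets of $[d]$, called blocks, with the following properties. Each block has at most $b$ elements, and each coordinate lies in at most $\Lambda$ blocks. For every $S\subset[d]$ with $|S|\leq d/b$, one can assign to the elements of $S$ distinct blocks containing them, in $|S|\Lambda^{O(1)}$ operations.
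\end{lemma}

Let $W$ be the least power of two with $W\geq\max\{8,\Lambda(1+\log_2d)\}$.

\begin{lemma}\label{lem:lines}
For $M\in\{1,W^{10}\}$ there is an explicit $0/1$ matrix $\bs F_M$ with $d$ rows and at most $d/W$ columns such that the following holds. Every $\bs z\in\Z^d$ with $\eu{\bs z}^2\leq d/(4M^2W^4)$ can be written as $\bs z=\bs F_M\bs a+\bs r$, where $\bs a$ has entries in $\{-1,0,1\}$ and
\[
\|\bs r\|_\infty\leq W,\qquad\|\bs r\|_1\leq2MW^2\eu{\bs z}^2 .
\]
If $M=W^{10}$ and $\|\bs z\|_\infty\leq W$, one can also achieve $\|\bs r\|_\infty\leq2$. The decomposition takes $O(d)+W^{O(1)}\eu{\bs z}^2$ expected operations, and the columns it uses have at most $2MW^2\eu{\bs z}^2$ nonzero entries. Products with $\bs F_M$ take $O(dW\log d)$ operations.
\end{lemma}

\begin{proof}
\emph{The matrix.} For every power of two $t\geq1$, put $p_t=tMW^2$. For each $t$ with $p_t^2\leq d$, take the blocks of Lemma~\ref{lem:blocks} with $b=p_t^2$. There are at most $1+\log_2d$ such scales $t$, so each coordinate lies in at most $W$ blocks altogether. Identify each block of scale $t$ with a subset of the plane $\F_{p_t}^2$. Fix $tM\leq p_t$ directions in this plane, and divide them into $M$ \emph{bundles} of $t$ directions. The columns of $\bs F_M$ are the indicators of the lines in these directions, intersected with the block. A block contributes $tMp_t=p_t^2/W^2$ columns, so a scale contributes at most $\Lambda d/W^2$. The total is at most $d/W$.

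\emph{The decomposition.} Let $S_t=\{i:t/2<|z_i|\leq t\}$. Then $|S_t|\leq4\eu{\bs z}^2/t^2\leq d/p_t^2$. In particular, $S_t$ is empty if $p_t^2>d$. Assign distinct blocks of scale $t$ to the elements of $S_t$. For each $i\in S_t$, choose a bundle, and give the coefficient $\sgn(z_i)$ to the first $|z_i|$ lines through $i$ of that bundle in the block of $i$. All other coefficients are zero. By \eqref{eq:star},
\[
\bs r=\bs z-\bs F_M\bs a=-\sum_{i:\,z_i\neq0}\sgn(z_i)\,\bs 1_{Y_i},
\]
where $Y_i$ consists of the points of the block of $i$, other than $i$, that lie on the chosen lines. A coordinate belongs to at most $W$ of the sets $Y_i$, so $\|\bs r\|_\infty\leq W$. The lines chosen for $i$ have total size at most $|z_i|p_t\leq2MW^2z_i^2$. This bounds both $\|\bs r\|_1$ and the number of nonzero entries in the columns used.

\emph{Avoiding triple overlaps.} Let $M=W^{10}$ and $\|\bs z\|_\infty\leq W$. Only scales $t\leq W$ are used, so each assigned block has at most $(MW^3)^2=W^{26}$ elements. Choose the bundles independently and uniformly. For each coordinate $j$ in an assigned block, consider the event that $j$ lies in at least three sets $Y_i$. Two points of a plane determine one direction, so $\Pb(j\in Y_i)\leq1/M$. The event thus has probability at most $\binom W3M^{-3}\leq W^{-27}/6$. It depends on at most $W$ bundle choices, each of which affects at most $W^{26}$ events. Thm.~\ref{thm:LLL} applies with $D=W^{27}$ and yields $\|\bs r\|_\infty\leq2$.

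\emph{Running times.} The assigned blocks have total size at most $4M^2W^4\eu{\bs z}^2$. This bounds the number of events, and a resampling costs $W^{O(1)}$ operations, so the decomposition has the stated cost. To multiply by $\bs F_M$, we must add, in each plane of order $p=p_t$, at most $p$ functions that are each constant along one direction. The Walsh transform of such a function on the additive group of $\F_p^2$ is supported on $p$ characters, and is given by a transform of length $p$. Adding these transforms and inverting costs $O(p^2\log p)$ operations. The sum of $p^2$ over all blocks is at most $Wd$.
\end{proof}

\paragraph{Reducing to binary digits}
We first solve the last stage in constant dimension, and then transfer the solution to dimension $d$ along an expander, as is done for Tanner codes \cite{T81,SS96}.

\begin{lemma}\label{lem:local}
For every integer $L\geq9$ there is $\beta>0$ such that, for every multiple $b$ of $L$, there is a $0/1$ matrix $\bs H$ of size $b\times(9b/L)$ with the following property. Every $\bs z\in\Z^b$ with $\|\bs z\|_\infty\leq3$ and at most $\beta b$ nonzero entries equals $\bs H\bs a+\bs r$, where $\bs a$ has entries in $\{-1,0,1\}$ and $\bs r\in\{0,1\}^b$.
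\end{lemma}

\begin{proof}
Consider nine partitions of $[b]$ into sets of size $L$. We call the sets of the first partition \emph{groups}, and those of the other eight \emph{lines}. The \emph{incidence multigraph} has the groups and lines as vertices. For each coordinate $i$ and each of its eight lines, it has an edge joining that line to the group of $i$. By Lemma~\ref{lem:sparse}, the partitions can be chosen so that, for some $\beta_0=\beta_0(L)>0$,
\begin{equation}\label{eq:sparse}
\text{any $s\leq\beta_0b$ vertices span at most }\Big(1+\frac1{16L^2}\Big)s\text{ edges.}
\end{equation}
The columns of $\bs H$ are the indicators of the groups and lines, and we put $\beta=\beta_0/(16L^2)$.

\emph{Step 1: a group with many private lines.} Let $S$ be a nonempty set of at most $\beta b$ groups. Consider the subgraph induced by the lines that meet $S$ and by all groups that meet these lines. It has at most $16L^2|S|$ vertices. By \eqref{eq:sparse}, its number of edges exceeds its number of vertices by at most $|S|$. Call a line of this subgraph \emph{private} if exactly one of its edges ends in $S$ and all the others end in groups of degree one in the subgraph.

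Delete the groups outside $S$ that have degree one, and then delete the private lines. Each deletion removes one vertex and one edge. In the remaining graph, every vertex outside $S$ has degree at least two, and $\sum_v(\deg v-2)\leq2|S|$. Hence some $g\in S$ has remaining degree at most four. Every coordinate of $g$ therefore lies on at least four private lines.

\emph{Step 2: isolating the entries.} We prove the following by induction on $|S|\leq\beta b$. If $\bs z$ is supported on the groups of $S$ and $\|\bs z\|_\infty\leq3$, then there are coefficients $a_\ell\in\{-1,0,1\}$, nonzero only for lines that meet $S$, such that $\bs\rho=\bs z-\sum_\ell a_\ell\bs 1_\ell$ has at most one nonzero entry in each group, and this entry is $\pm1$.

The empty set is trivial. Otherwise take $g$ from Step~1. Apply the induction hypothesis to $S\setminus\{g\}$ and to $\bs z$ with its entries in $g$ set to zero. Then add these entries back to the residual $\bs\rho$. Now $|\rho_i|\leq4$ for $i\in g$, and all other groups have the required form. A private line through $g$ does not meet $S\setminus\{g\}$, so its coefficient is still zero. Its other groups lie outside $S$ and are met by no other line that meets $S$, so $\bs\rho$ vanishes on them. For each $i\in g$, give the coefficient $\sgn(\rho_i)$ to $|\rho_i|$ private lines through $i$. This clears $g$. Since the other groups on these lines have degree one, each of them receives a single entry $\pm1$. The induction is complete.

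\emph{Step 3: removing the signs.} If $\bs\rho$ equals $-\bs e_i$ on a group $g$, write $-\bs e_i=-\bs 1_g+\bs 1_{g\setminus\{i\}}$ and give $g$ the coefficient $-1$. The remaining vector has entries in $\{0,1\}$.
\end{proof}

\begin{lemma}\label{lem:global}
For every power of two $L\geq16$ there is $\beta'>0$ such that, for large $d$, there is an explicit $0/1$ matrix $\bs F'$ with $d$ rows, at most $36d/L$ columns and $O(d)$ nonzero entries, with the following property. Every $\bs z\in\Z^d$ with $\|\bs z\|_\infty\leq2$ and at most $\beta'd$ nonzero entries equals $\bs F'\bs a+\bs r$, where $\bs a$ has entries in $\{-1,0,1\}$ and $\bs r\in\{0,1\}^d$. For fixed $L$, the decomposition takes $O(d)$ operations.
\end{lemma}

\begin{proof}
Take $\beta$ from Lemma~\ref{lem:local}, and a power of two $b\geq L$ with $\zeta(b)\leq\beta/2$. Since $b$ does not depend on $d$, the matrix $\bs H$ and a table of all its decompositions can be found in constant time. Let $n$ be the least square with $nb\geq d$. For large $d$ we have $nb\leq2d$. We pad $\bs z$ with zeros and index the coordinates by the $nb$ edges of $\cl X(n,b)$. Deleting the additional rows at the end preserves the decomposition. The matrix $\bs F'$ has a copy of $\bs H$ on the $b$ edges at each vertex, and thus $2n\cdot9b/L\leq36d/L$ columns.

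Put $\beta'=\beta/(2b)$, and let $X$ be the set of endpoints of the edges on which $\bs z$ is nonzero. Then $|X|\leq\beta n$. By \eqref{eq:expander}, a subset of $X$ with $s_1$ left and $s_2$ right vertices spans at most $b(s_1s_2/n+\zeta(b)\sqrt{s_1s_2})$ edges. Its average degree is therefore at most
\[
b\Big(\frac{s_1+s_2}{2n}+\zeta(b)\Big)\leq\beta b .
\]
By repeatedly removing a vertex of least degree and placing it last, we order $X$ so that each vertex has at most $\beta b$ edges to earlier vertices.

We process $X$ in this order, starting from $\bs a=\bs 0$ and $\bs r=\bs 0$, and we maintain two properties. First, $\bs r$ is a $0/1$ vector supported on edges with a processed endpoint. Second, $\bs F'\bs a+\bs r$ equals $\bs z$ on the edges with both endpoints processed, and vanishes elsewhere.

At a vertex $u$, form the vector $\bs w\in\Z^b$ that equals $r_e+z_e$ on the edges $e$ from $u$ to earlier vertices, and is zero on the other edges at $u$. On those other edges $\bs r$ vanishes too. The vector $\bs w$ has at most $\beta b$ nonzero entries and $\|\bs w\|_\infty\leq3$, so Lemma~\ref{lem:local} gives $\bs w=\bs H\bs a_u+\bs r_u$. Use $\bs a_u$ as the coefficients at $u$, and replace $\bs r$ by $\bs r_u$ on the edges at $u$. Both properties are preserved. At the end, $\bs F'\bs a+\bs r=\bs z$.
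\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:carry}]
Choose $A$ so that, for large $d$, we have $R\geq W^{14}$ and the cost $W^{O(1)}d/R^2$ arising from Lemma~\ref{lem:lines} is $O(d)$. This choice does not involve $\eps$. Let $\eu{\bs z}^2\leq d/R^2\leq d/W^{28}$. Lemma~\ref{lem:lines} with $M=1$ gives
\[
\bs z=\bs F_1\bs a_1+\bs r_1,\qquad\|\bs r_1\|_\infty\leq W,\qquad\eu{\bs r_1}^2\leq2W^3\eu{\bs z}^2\leq\frac{2d}{W^{25}}\leq\frac d{4W^{24}} .
\]
The same lemma with $M=W^{10}$ therefore applies to $\bs r_1$, and gives
\[
\bs r_1=\bs F_{W^{10}}\bs a_2+\bs r_2,\qquad\|\bs r_2\|_\infty\leq2,\qquad\|\bs r_2\|_1\leq4d/W^{13}=o(d).
\]
Fix a power of two $L\geq400/\eps$. For large $d$, Lemma~\ref{lem:global} gives $\bs r_2=\bs F'\bs a_3+\bs r$ with $\bs r\in\{0,1\}^d$. Put $\bs F=[\bs F_1,\bs F_{W^{10}},\bs F']$ and $\bs G=[\bs I,\bs F,-\bs F]$. Separating the positive and negative coefficients, we obtain $\bs z=\bs G\bs v$ with $\bs v$ binary. For large $d$, the number of columns is at most
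\[
d+4d/W+72d/L\leq(1+\eps/3)d .
\]
The bounds on running times and on the selected columns follow from Lemmas~\ref{lem:lines} and~\ref{lem:global}.
\end{proof}

\section{Fewer Than Two Bits per Coordinate}

Our compressor spends about $d$ bits on the remainder and $d$ bits on the carry. A random Kashin frame needs only $(1+\eps)d$ bits \cite{LV10,SS22}. The next theorem shows that any explicit construction below $2d$ bits, whatever its encoder, would produce explicit Euclidean sections of proportional dimension.

\begin{theorem}\label{thm:converse}
Let $\bs D\in\R^{d\times m}$ be the decoder of a summable compressor with second moment $\omega$ and $m\leq(2-\eps)d$. Let $\sigma_1\geq\dots\geq\sigma_d>0$ be its singular values. Then the right singular vectors belonging to the last $\lceil\eps d/2\rceil$ of them span a subspace of $\R^m$ of distortion at most $(110\,\omega)^{5/\eps}$.
\end{theorem}

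\begin{proof}
Unbiasedness implies that $\bs D$ has rank $d$ and that $\omega\geq1$. For a unit vector $\bs y$, we have $1=\E\langle\bs D^\top\bs y,\bs q(\bs y)\rangle\leq\|\bs D^\top\bs y\|_1$. Put $r=d-\lceil\eps d/2\rceil+1$. Every $\bs u$ in the subspace has the form $\bs u=\bs D^\top\bs y$ with $\eu{\bs u}\leq\sigma_r\eu{\bs y}$. Hence $\eu{\bs u}\leq\sigma_r\|\bs u\|_1$, and it suffices to prove that
\begin{equation}\label{eq:sigma}
\sigma_r\sqrt m\leq2\omega n,\qquad\text{where }n=\lfloor(110\,\omega)^{4/\eps}\rfloor+1 .
\end{equation}
Let $\cl V=\{\bs q\in\{-1,1\}^m:\eu{\bs D\bs q}\leq2\omega\}$, and let $\cl S\subset\Z^m$ be the set of sums of $n$ elements of $\cl V$, with repetitions allowed. We estimate $|\cl S|$ in two ways.

\emph{Lower bound.} For a unit vector $\bs y$, the messages outside $\cl V$ contribute at most $\E\eu{\bs D\bs q(\bs y)}^2/(2\omega)\leq\frac12$ to $\E\langle\bs y,\bs D\bs q(\bs y)\rangle=1$. So some $\bs q\in\cl V$ satisfies $\langle\bs y,\bs D\bs q\rangle\geq\frac12$. We now use error feedback. Given $\eu{\bs x}\leq\frac14$, set $\bs\xi_0=\bs 0$, choose $\bs q_t\in\cl V$ with $\langle\bs\xi_t,\bs D\bs q_t\rangle\geq\frac12\eu{\bs\xi_t}$, and put $\bs\xi_{t+1}=\bs\xi_t+\bs x-\bs D\bs q_t$. Each increment has norm at most $3\omega$, and
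\[
\eu{\bs\xi_{t+1}}^2\leq\eu{\bs\xi_t}^2-\tfrac12\eu{\bs\xi_t}+9\omega^2 .
\]
The norm cannot increase when it is at least $18\omega^2$, so it never exceeds $21\omega^2$. Since $\bs\xi_n=n\bs x-\bs D\sum_{t<n}\bs q_t$, the balls of radius $21\omega^2$ around the points of $\bs D\cl S$ cover a ball of radius $n/4$. Comparing volumes gives
\[
|\cl S|\geq\big(n/(84\,\omega^2)\big)^d .
\]

\emph{Upper bound.} Suppose that \eqref{eq:sigma} fails. Every $\bs s\in\cl S$ satisfies $\eu{\bs s}\leq n\sqrt m$ and $\eu{\bs D\bs s}\leq2\omega n$. Its projection on the first $r$ right singular vectors thus has norm at most $2\omega n/\sigma_r\leq\sqrt m$. The open unit cubes centred at the points of $\cl S$ are disjoint. They lie in the product of an $r$-dimensional ball of radius $2\sqrt m$ and an $(m-r)$-dimensional ball of radius $2n\sqrt m$. A $k$-dimensional ball of radius $\rho$ has volume at most $(2\pi e\rho^2/k)^{k/2}$, and $(m/r)^r(m/(m-r))^{m-r}\leq2^m$, where factors of dimension zero equal one. Therefore
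\[
|\cl S|\leq(4\sqrt{\pi e})^mn^{m-r}\leq12^mn^{m-r}\leq144^d\,n^{m-r}.
\]
Since $d+r-m\geq\eps d/2$, the two bounds give $n^{\eps d/2}\leq(144\cdot84\,\omega^2)^d\leq(110\,\omega)^{2d}$. This contradicts the choice of $n$. So \eqref{eq:sigma} holds, and $2\omega n\leq(110\,\omega)^{5/\eps}$ completes the proof.
\end{proof}

\appendix
\section{Auxiliary Results}

We begin with the two combinatorial facts used in Sec.~\ref{sec:carry}.

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Consider the graph of Thm.~\ref{thm:disperser} with parameter $k$. Since $k$ left vertices have at most $k\Lambda_0$ neighbours, $M_k\leq2k\Lambda_0$. Let $S$ be a set of at least $k$ left vertices, and take a maximal matching from $S$ to the right side. By maximality, every neighbour of $S$ is adjacent to a matched vertex of $S$. The matching therefore has at least $M_k/(2\Lambda_0)\geq k/(2\Lambda_0^2)$ edges.

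For every power of two $k\leq d/b$, take $2\Lambda_0^2$ copies of this graph, all with left side $[d]$ and with disjoint right sides. Given $|S|\leq d/b$, go through the copies in decreasing order of $k$, and in each copy take a greedy maximal matching of the elements not yet matched. If fewer than $2k$ elements remain before the copies with parameter $k$, then fewer than $k$ remain after them. The hypothesis holds for the largest $k$, so no element remains after $k=1$.

In the union of all copies, the left degrees are at most $\Lambda_1=2\Lambda_0^3(1+\log_2d)$, and there are at most $8\Lambda_0^3d/b$ right vertices. Cut the neighbourhood of each right vertex into pieces of size $b$ and at most one smaller piece. These pieces are the blocks. Their number is at most $(\Lambda_1+8\Lambda_0^3)d/b$. We assign to each element of $S$ the piece that contains it at its matched right vertex, and we take $\Lambda=5\Lambda_1$.
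\end{proof}

\begin{lemma}\label{lem:sparse}
For every $L\geq9$ there is $\beta_0>0$ such that, for every multiple $b$ of $L$, the partitions in the proof of Lemma~\ref{lem:local} can be chosen to satisfy \eqref{eq:sparse}.
\end{lemma}

\begin{proof}
This is the usual first moment argument. Fix the groups, and choose the eight partitions into labelled lines independently and uniformly. Put $\nu=1/(16L^2)$ and let $s\leq b/L$. There are $9b/L\leq b$ vertices, hence at most $(eb/s)^s$ sets of $s$ vertices. The groups in such a set have at most $8Ls$ edges, each specified by a coordinate and a partition. In each partition, the lines of the set offer at most $sL$ of the $b$ positions. Any $k$ specified edges therefore all end in the set with probability at most $(sL/b)^k$. The probability that \eqref{eq:sparse} fails is thus at most
\[
\sum_{1\leq s\leq\beta_0b}\Big(\frac{eb}s\Big)^s2^{8Ls}\Big(\frac{sL}b\Big)^{(1+\nu)s}\leq\sum_{s\geq1}\big(eL\,2^{8L}(\beta_0L)^\nu\big)^s ,
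\]
which is less than one if $\beta_0\leq1/L$ is small enough.
\end{proof}

We turn to the matrix $\bs U$. Call $\bs V\in\R^{h\times p}$ \emph{$c$-flat} if $\bs V^\top\bs V=\bs I$ and $\|\bs V\bs w\|_1\geq c\sqrt h\,\eu{\bs w}$ for all $\bs w\in\R^p$. The second part of the next lemma is the tensor product argument used by Indyk and Szarek \cite{IS10}.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[1)] For every $\eta>0$ there is $c_0>0$ such that, for large $h$ and $p\leq h/(1+\eta)$, a $c_0$-flat matrix of size $h\times p$ can be found deterministically in time $\exp(O(h^2\log h))$.
\item[2)] If $\bs V$ is $c$-flat and $\bs V'$ is $c'$-flat, then $\bs V\otimes\bs V'$ is $cc'$-flat.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an orthonormal basis of the subspace in Thm.~\ref{thm:kashin}, and round its entries to multiples of $h^{-2}$. This changes the basis matrix by at most $1/h$ in operator norm. For large $h$, the rounded matrix has rank $p$ and its range has distortion at most $2K(\eta)$. We can enumerate all $(2h^2+1)^{hp}$ candidate matrices. The distortion of a subspace $E$ is attained at a vertex of its intersection with the $\ell_1$-ball. Each vertex spans a line of the form $\{\bs u\in E:u_i=0\text{ for }i\in I\}$, so the distortion is found by enumerating the sets $I\subset[h]$. Orthonormalizing a successful candidate proves~1).

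For 2), let $\bs V$ and $\bs V'$ have $h$ and $h'$ rows, view the input as a matrix $\bs X$, and put $\bs Z=\bs V\bs X$. By Minkowski's inequality, the sum of the absolute values of the entries of $\bs Z\bs V'^\top$ is at least
\[
c'\sqrt{h'}\sum_i\Big(\sum_jZ_{ij}^2\Big)^{1/2}\geq c'\sqrt{h'}\Big(\sum_j\Big(\sum_i|Z_{ij}|\Big)^2\Big)^{1/2}\geq cc'\sqrt{hh'}\,\|\bs X\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:flat}]
\emph{The blocks.} We may assume that $\gamma\leq1/3$. Put $k=\lceil80A/\gamma\rceil$, and choose $\eta>0$ with $(1+\eta)^{2k}\leq1+\eps/4$. Let $h$ be the largest power of two not exceeding $(\log d)^\gamma$, and put $h_-=\lfloor h/(1+\eta)\rfloor$ and $h_+=\lceil(1+\eta)h\rceil$. Lemma~\ref{lem:small} finds $c_0$-flat matrices of sizes $h\times h_-$ and $h_+\times h$ in time $d^{o(1)}$. Their $k$-th tensor powers
\[
\bs V_1\in\R^{Q\times Q_-},\qquad\bs V_2\in\R^{Q_+\times Q},\qquad Q=h^k,\quad Q_\pm=h_\pm^k,
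\]
are $c$-flat, where $c=c_0^k$ does not depend on $d$. Applied one factor at a time, they and their transposes cost $O(h)$ operations per coordinate. For large $d$ we have $h\geq(\log d)^{\gamma/2}$, hence $Q\geq R^{40}$ and $\zeta(Q)\leq2/R^2$.

\emph{The matrix.} Let $n$ be the least square with $nQ_-\geq d$. Then $nQ_-=(1+o(1))d$. Pad $\bs y$ with zeros, and cut it into pieces $\bs y_u\in\R^{Q_-}$ indexed by the left vertices $u$ of $\cl X(n,Q)$. Write $\bs V_1\bs y_u$ on the $Q$ edges at $u$. This defines a vector $\bs w$ on the edges. For each right vertex $v$, apply $\bs V_2$ to the restriction $\bs w^v$ of $\bs w$ to the edges at $v$. The concatenation of the results is $\bs U\bs y$. Both steps are isometries, the cost is $O(dh)$, and $m_0=nQ_+\leq(1+\eps/3)d$ for large $d$.

\emph{The estimate.} Let $\bs y$ be as in the proposition, and put
\[
\alpha_u=\|\bs V_1\bs y_u\|_1/\sqrt Q,\qquad\rho_v=\eu{\bs w^v}.
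\]
We have $c\eu{\bs y_u}\leq\alpha_u\leq\eu{\bs y_u}$. Therefore $c^2/4\leq\sum_u\alpha_u^2\leq1$, and $\alpha_u^2\leq Q_-R^2/d\leq2R^2/n$. In particular, $\sum_u\alpha_u^4\leq2R^2/n$. Let $u(e)$ be the left endpoint of an edge $e$, and write
\[
\frac1Q\sum_{e\ni v}\alpha_{u(e)}^2=\frac1n\sum_u\alpha_u^2+\xi_v .
\]
By \eqref{eq:expander}, $\|\bs\xi\|_1\leq\sqrt n\,\eu{\bs\xi}\leq\sqrt2\,\zeta(Q)R\leq3/R$. We apply the Cauchy--Schwarz inequality at each right vertex, and then once more with $\eu{\bs\rho}\leq1$:
\[
\frac{c^2}4\leq\sum_u\alpha_u^2=\frac1{\sqrt Q}\sum_e\alpha_{u(e)}|w_e|\leq\sum_v\rho_v\Big(\frac1n+|\xi_v|\Big)^{1/2}\leq\frac{\|\bs\rho\|_1}{\sqrt n}+\sqrt{\frac3R}.
\]
For large $d$ this gives $\|\bs\rho\|_1\geq c^2\sqrt n/8$. Finally,
\[
\|\bs U\bs y\|_1\geq c\sqrt{Q_+}\,\|\bs\rho\|_1\geq\frac{c^3}8\sqrt{m_0},
\]
so the proposition holds with $\kappa=c^3/8$.
\end{proof}

\end{document}
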